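# The Price of Additive Quantization: Distortion Bounds for Sums of Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive quantizer represents a vector by a sum of $M$ codewords, one from each of $M$ codebooks of size $K$. Multi-bit binary networks, residual vector quantizers and additive compressors for language models all have this form. We determine, up to constants, how many bits this structure wastes at high resolution compared with an unconstrained quantizer. For fixed $K$ and a roughly radial source density, the waste stays bounded if and only if the source is sub-Gaussian. At $b$ bits per coordinate it is $O(1)$ for Gaussian sources, $\Theta(\log b)$ for Laplace sources and $\Theta(b)$ for Student sources. For fixed $M$ and growing $K$, it tends to zero for every density with more than two moments. The lower bounds rest on a combinatorial inequality: if a fraction $\rho$ of the subsets of a list of real numbers have the same sum, then the list has at most $\rho^{-22}$ distinct subset sums.

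## 1. Introduction

Quantization is a standard way to reduce the memory and arithmetic cost of a learned model. A general quantizer stores all of its reproduction points, and their number is exponential in the bit budget. Many methods therefore generate the points as sums.

In the scalar case, multi-bit binary networks use the $2^b$ levels $\pm a_1\pm\dots\pm a_b$ with learned coefficients, so that products reduce to bit operations (Lin et al. 2017, Zhang et al. 2018). In the vector case, sums of codebooks go back to speech coding (Juang and Gray 1982, Barnes and Frost 1993). They are now used for similarity search (Babenko and Lempitsky 2014), neural audio codecs (Zeghidour et al. 2022) and language model weights (Egiazarian et al. 2024).

The unconstrained benchmark is well understood. With $b$ bits per coordinate, the least mean squared error is asymptotic to a known multiple of $4^{-b}$ (Zador 1982, Graf and Luschgy 2000). Weight formats are designed and assessed against optimal quantizers for model distributions such as the Gaussian, Laplace and Student laws (Orr et al. 2025, Gao 2026).

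Much less is known about sums. Barnes and Frost (1993) give optimality conditions, and Pouransari et al. (2020) solve the scalar problem for one and two bits. Sparse regression codes, which are additive, reach the Gaussian rate-distortion function when the dimension grows at a fixed rate (Venkataramanan et al. 2014). In fixed dimension, the best guarantee we know of for a scalar Gaussian with binary codebooks comes from the uniform grid. Its error has order $b\,4^{-b}$ (Hui and Neuhoff 2001).

This leaves a basic question: can a sum of codebooks match an unconstrained quantizer as the precision grows? To our knowledge, even the order of the error has been open for Gaussian weights and binary codebooks. The difficulty is that a few parameters must control both the global density of exponentially many points and their local spacing.

This paper makes three contributions.

1. *The price of bounded codebooks.* For fixed $K$, we show that the number of wasted bits is of order $\log\Gamma$, up to an additive constant. Here $\Gamma$ is an explicit measure of how far the source is from sub-Gaussian at the given resolution. In particular, $b$ coefficients suffice to quantize a Gaussian with error $O(4^{-b})$. For a Student source, no additive code achieves the exponent of $4^{-b}$.

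2. *Concentration versus the number of subset sums.* Suppose that a fraction $2^{-\varepsilon m}$ of the subsets of $m$ real numbers have the same sum. Nederlof et al. (2021) showed that there are then $2^{o_\varepsilon(1)m}$ distinct subset sums as $\varepsilon\to0$. Jain et al. (2021) improved this to $2^{O(\sqrt\varepsilon\,m)}$ and conjectured a linear dependence on $\varepsilon$, with constant 2. We prove the linear dependence, with constant 22.

3. *Optimality of large codebooks.* For fixed $M$ and $K\to\infty$, additive quantizers attain the unconstrained error, including its leading constant, in every dimension.

Section 2 sets up the problem. Section 3 proves the combinatorial results, which Section 4 combines with a construction to treat bounded codebooks. Section 5 treats large codebooks, and Section 6 evaluates the bounds for standard sources.

## 2. Problem Formulation

Let $X$ be a random vector in $\mathbb R^d$ with density $p$. We assume throughout that $\mathbb E\|X\|^{2+\delta}<\infty$ for some $\delta>0$. The distortion of a finite set $Q\subset\mathbb R^d$ is
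$$D(Q)=\mathbb E\operatorname{dist}(X,Q)^2 .$$
This corresponds to nearest-point encoding, so our lower bounds hold for every encoder.

Let $D^*(N)$ be the infimum of $D(Q)$ over sets of at most $N$ points. Zador's theorem (Graf and Luschgy 2000, Theorem 6.2) states that
$$\lim_{N\to\infty}N^{2/d}D^*(N)=Z:=q_d\Big(\int p^{d/(d+2)}\Big)^{(d+2)/d}\in(0,\infty),\tag{1}$$
where $q_d$ is the value of the limit for the uniform distribution on $[0,1]^d$.

**Definition 1.** A **$(K,M)$-additive code** consists of $M$ codebooks $(c_{i,1},\dots,c_{i,K})$ with entries in $\mathbb R^d$. Repeated entries are allowed. Its **words** are the $K^M$ sums $\sum_i c_{i,\xi_i}$ with $\xi\in[K]^M$. We write $D(K,M)$ for the infimum of the distortion of the set of words.

We always take $K\ge2$ and put
$$N=K^M,\qquad n=N^{1/d},\qquad b=\log_2 n,$$
so that $b$ is the number of bits per coordinate. A translate of an additive code is additive. For $d=1$ and $K=2$, the words are $a_0\pm a_1\pm\dots\pm a_b$. Forbidding the offset $a_0$ costs at most one bit.

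By (1), one further bit per coordinate asymptotically divides the optimal distortion by four. We therefore measure the price of additivity by the **excess rate**
$$\Delta(K,M)=\tfrac12\log_2\frac{D(K,M)}{D^*(K^M)}\ \ge 0 .$$

**Definition 2.** The **tail index** of $X$ at resolution $n$ is
$$\Gamma(n)=\inf_{\sigma\ge1}\Big\{\sigma^2+\mathbb E\Big[\|X\|^2\min\big(n^2,\,e^{\|X\|^2/\sigma^2}\big)\Big]\Big\}.$$

This is a variant of the squared sub-Gaussian norm in which the exponential weight is capped at $n^2$. The lower bounds need some regularity, because a tail concentrated near a few points is easy to quantize.

**Definition 3.** The density $p$ is **quasi-radial** if there is $\kappa\ge1$ such that $p(y)\le\kappa\,p(x)$ whenever $\|y\|\ge\kappa\|x\|$.

Every nonincreasing function of a norm or quasi-norm has this property.

## 3. Combinatorial Results

A good code must place many words in the center of the source and also reach its tails. In this section we show that these requirements conflict: a sum that often takes the same value takes few values altogether.

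We write $H$ for Shannon entropy and $\mathrm I$ for mutual information, both in nats. For independent, finitely valued real random variables $U,V,W$,
$$H(U+V+W)-H(U+V)\le H(U+W)-H(U).\tag{2}$$
This is the submodularity of the entropy of sums (Kaimanovich and Vershik 1983, Madiman 2008).

### 3.1. Signed Sums

Fix $a_1,\dots,a_m\in\mathbb R$. For $I\subseteq[m]$, let $S_I=\sum_{i\in I}\pm a_i$ with independent uniform signs, and let $h(I)=H(S_I)$. The function $h$ is nondecreasing, and it is submodular by (2). We first bound $h$ by the size of a level set.

**Lemma 1.** *If $\sum_i x_ia_i$ is constant on a nonempty set $F\subseteq\{\pm1\}^m$, then $h([m])\le2\ln(2^m/|F|)$.*

*Proof.* Let $\tau$ be the constant and put $\Phi=\ln(2^m/|F|)$. Take $x$ uniform on $F$ and, independently, $\epsilon$ uniform on $\{\pm1\}^m$. The coordinatewise product $\epsilon x$ is uniform, so $S=\sum_i\epsilon_ix_ia_i$ has entropy $h([m])$. Moreover,
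$$\mathrm I(S;\epsilon)\le \mathrm I(\epsilon x;\epsilon)=m\ln2-\ln|F|=\Phi .$$

Now fix $\epsilon$ and let $J=\{i:\epsilon_i=1\}$. Then
$$S=2\sum_{i\in J}x_ia_i-\tau=\tau-2\sum_{i\notin J}x_ia_i .$$
Thus $S$ is a function of $x_J$ and also a function of $x_{J^c}$. Its entropy is therefore at most
$$\mathrm I(x_J;x_{J^c})=H(x_J)+H(x_{J^c})-H(x)\le\Phi .$$
Hence $H(S)=\mathrm I(S;\epsilon)+H(S\mid\epsilon)\le2\Phi$. ∎

Entropy usually controls only the typical values of a random variable. For signed sums it controls all of them. The proof repeatedly halves the index set, using an auxiliary independent summand in the manner of the entropic Ruzsa triangle inequality (Ruzsa 2009, Tao 2010).

**Lemma 2.** *The set $R=\{\sum_i y_ia_i:y\in\{\pm1\}^m\}$ satisfies $\ln|R|\le11\,h([m])$.*

*Proof.* Choose a random sign vector $y$ for which $\sum_iy_ia_i$ is uniform on $R$. Put $B_I=\sum_{i\in I}y_ia_i$ and
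$$f(I)=H(B_I+S_I)-h(I),$$
where $S_I$ is independent of $y$. It suffices to prove $f(I)\le10h(I)$ for every $I$, because then
$$\ln|R|=H(B_{[m]})\le H(B_{[m]}+S_{[m]})\le11h([m]).$$

Fix a nonempty $I$. Let $\partial_i=h(I)-h(I\setminus\{i\})$ and $\partial=\sum_{i\in I}\partial_i$. Let $\epsilon$ be uniform on $\{\pm1\}^I$, and let $S,S'$ be copies of $S_I$, with $y,\epsilon,S,S'$ independent. Put $J=\{i\in I:\epsilon_i=1\}$.

**Step 1: halving lowers the entropy.** Submodularity gives $h(I)-h(J)\ge\sum_{i\in I\setminus J}\partial_i$. Taking expectations,
$$\partial\le2\big(h(I)-\mathbb E\,h(J)\big).\tag{3}$$

**Step 2: further summands add little entropy.** Let $\zeta,\zeta'$ be fresh uniform signs and let $i\in I$. By (2),
$$H(S+\zeta a_i)-H(S)\le H(S_{I\setminus\{i\}}+\zeta a_i)-H(S_{I\setminus\{i\}})=\partial_i .$$
A second use of (2) gives $H(S+(\zeta+\zeta')a_i)\le H(S)+2\partial_i$.

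The law of $S+(\zeta+\zeta')a_i$ is the equal mixture of the laws of $S$ and $S+2\zeta a_i$. Concavity of entropy therefore yields
$$H(S+2\zeta a_i)-H(S)\le4\partial_i .$$

Let $Y=\sum_{i\in I}\epsilon_iy_ia_i$. It has the law of $S_I$ and is independent of $(S,S')$. Add the independent terms of $-Y-2S'$ to $S$ one at a time. By (2), each term raises the entropy by at most what it would add to $S$ alone. Hence
$$H(S-Y-2S')\le h(I)+5\partial.\tag{4}$$

**Step 3: a recursion for $f$.** Define
$$U=B_J+S',\qquad V=S-Y-2S'.$$
Since $Y=2B_J-B_I$, we have $2U+V=B_I+S$. This quantity is a function of $(U,V)$ and also a function of $(y,S)$. Consequently,
$$H(U,V\mid\epsilon)\ge H(B_I+S)+H(U,V\mid y,S,\epsilon)=f(I)+2h(I),$$
because the last conditional entropy equals $H(S')$.

For fixed $\epsilon$, split $S'$ into its parts over $J$ and $I\setminus J$. Then (2) gives $H(B_J+S')-H(S')\le f(J)$. Together with (4),
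$$H(U,V\mid\epsilon)\le H(U\mid\epsilon)+H(V)\le\mathbb E f(J)+2h(I)+5\partial .$$

Thus $f(I)\le\mathbb Ef(J)+5\partial$. By (3), the function $\varphi=f-10h$ satisfies $\varphi(I)\le\mathbb E\,\varphi(J)$. Since $J$ is a uniform subset of $I$, it follows that $\varphi(I)$ is at most the average of $\varphi$ over the proper subsets of $I$. As $\varphi(\emptyset)=0$, induction on $|I|$ gives $\varphi\le0$. ∎

### 3.2. Codebooks of Any Size

**Theorem 1.** *Let $S$ be a uniformly chosen word of a $(K,m)$-additive code in $\mathbb R$, and let $\rho=\max_\tau\mathbb P(S=\tau)$. Then $S$ takes at most $\rho^{-66K^2}$ values. If $K=2$, it takes at most $\rho^{-22}$ values.*

*Proof.* For $K=2$, the word $S$ is a translate of a signed sum, and the claim follows from Lemmas 1 and 2.

In general, put $\Phi=\ln(1/\rho)$ and let $\xi$ be uniform on a largest level set of $S$ in $[K]^m$. The relative entropy of $\xi$ with respect to the uniform law on $[K]^m$ is $\Phi$. Fix $k\in\{2,\dots,K\}$, and define $h$ from the numbers $a_i=(c_{i,k}-c_{i,1})/2$.

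Let $J=\{i:\xi_i\in\{1,k\}\}$, and let $W$ record $J$ and the entries of $\xi$ outside $J$. Given $W$, the remaining entries are uniform on a set $F_W$. We identify $F_W$ with a subset of $\{\pm1\}^J$ on which $\sum_{i\in J}x_ia_i$ is constant. By Lemma 1,
$$h(J)\le2\ln\big(2^{|J|}/|F_W|\big).$$
The logarithm is the conditional relative entropy of $\xi$ given $W$. The chain rule therefore gives $\mathbb E\,h(J)\le2\Phi$.

Let $\pi_i=\mathbb P(i\in J)$ and $g_i=h([i])-h([i-1])\in[0,1]$. Submodularity gives $h(J)\ge\sum_{i\in J}g_i$, so
$$\sum_i\pi_ig_i\le2\Phi .$$

Relative entropy with respect to a product law is superadditive. With data processing, this gives $\sum_i\operatorname{kl}(\pi_i\|2/K)\le\Phi$, where $\operatorname{kl}$ is the binary relative entropy. Since $\operatorname{kl}(u\|v)\ge(v-u)^2/(2v)$ for $u\le v$, at most $4K\Phi$ indices have $\pi_i<1/K$. Hence
$$h([m])=\sum_ig_i\le K\sum_i\pi_ig_i+4K\Phi\le6K\Phi .$$

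By Lemma 2, the list $(c_{i,k}-c_{i,1})_{i\le m}$ has at most $e^{66K\Phi}$ subset sums. Every word equals $\sum_ic_{i,1}$ plus one such subset sum for each $k=2,\dots,K$. Multiplying these $K-1$ bounds proves the theorem. ∎

### 3.3. From Atoms to Intervals

For quantization we need a version in which the words concentrate in an interval. We use the following inequality of Esseen (1968). There is an absolute constant $C_0$ such that, for independent real variables $Z_i$ with independent copies $Z_i'$,
$$\sup_x\mathbb P\Big(x\le\sum_iZ_i\le x+1\Big)\le C_0\Big(\sum_i\mathbb E\min\{(Z_i-Z_i')^2,1\}\Big)^{-1/2}.\tag{5}$$

**Corollary 1.** *Let $S$ be a uniformly chosen word of a $(K,M)$-additive code in $\mathbb R$. Suppose that $S$ lies in some interval of length one with probability at least $\rho>0$. Put $v=\lceil C_0^2K^2/\rho^2\rceil+3$. Then there is a nonempty set $Y\subset\mathbb R$ with $|Y|\le(3v/\rho)^{66K^2}$ such that*
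$$\mathbb P\big(\operatorname{dist}(S,Y)\ge t\big)\le2e^{-t^2/(2v)}\qquad\text{for all }t\ge0 .$$

*Proof.* Let $w_i$ be the diameter of codebook $i$. The $i$th expectation in (5) is at least $K^{-2}\min(w_i^2,1)$. Hence $\sum_i\min(w_i^2,1)\le v$.

Write $S=S_1+S_0$, where $S_1$ collects the codebooks with $w_i>1$. There are at most $v$ of them. By conditioning on $S_0$, we find an interval of length one that contains $S_1$ with probability at least $\rho$.

Round the entries of these codebooks down to multiples of $1/v$. The resulting sum $\tilde S_1$ satisfies $0\le S_1-\tilde S_1\le1$. An interval of length two contains at most $3v$ multiples of $1/v$, so $\tilde S_1$ has an atom of mass at least $\rho/(3v)$. Let $Y$ be the set of values of $\tilde S_1+\mathbb ES_0$. Theorem 1 gives the bound on $|Y|$.

Finally, $\operatorname{dist}(S,Y)\le1+|S_0-\mathbb ES_0|$. For $t\ge2$, Hoeffding's inequality bounds the required probability by $2e^{-2(t-1)^2/v}\le2e^{-t^2/(2v)}$. For $t<2$, the claimed bound exceeds one. ∎

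Thus the words are sub-Gaussian around a few centers. Neither the scale nor the number of centers depends on $M$.

## 4. Distortion with Bounded Codebooks

We can now state the main result.

**Theorem 2.** *Fix $K\ge2$ and $d\ge1$.*

1. *There is $C=C(d,K)$ such that $D(K,M)\le C\,\Gamma(n)/n^2$ for all $M\ge1$.*
2. *If $p$ is quasi-radial, there is $c=c(p,K)>0$ such that $D(K,M)\ge c\,\Gamma(n)^{\gamma}/n^2$ for all $M\ge1$, where $\gamma=1/(100d(d+2)K^2)$.*

*In particular, by (1), a quasi-radial source satisfies*
$$\tfrac{\gamma}{2}\log_2\Gamma(n)-O(1)\ \le\ \Delta(K,M)\ \le\ \tfrac12\log_2\Gamma(n)+O(1).$$

### 4.1. Construction

We first build a scalar code whose words have roughly Gaussian density and are well spread locally. A second-moment argument gives weak control of the gaps. Each further random codebook then doubles the order of the moment that we control. These two stages follow the covering argument of Erdős and Rényi (1965) for finite abelian groups. Lueker (1998) uses a related argument for real subset sums.

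**Proposition 1.** *There is $A=A(K)\ge1$ with the following property. For every $M$, some $(K,M)$-additive code $Q\subset\mathbb R$ satisfies*
$$\int_0^1\operatorname{dist}(x+u,Q)^2\,du\le A(1+x^2)\min\Big(1,\frac{e^{Ax^2}}{N^2}\Big)\qquad\text{for all }x\in\mathbb R .$$

*Proof.* The constant $A$ depends only on $K$ and may increase from line to line. For bounded $M$, including $M=0$, take $Q=\{0\}$. For large $M$, put
$$\ell=\lceil\log_K(4M)\rceil,\qquad m=M-\ell-2\ge M/2,\qquad s=m^{-1/2},\qquad\eta=4sK^{-\ell}.$$
Note that $m\eta\le s$.

**Step 1: a random code.** Use $\ell$ codebooks, as base-$K$ digits, to generate the progression $\eta\{0,\dots,K^\ell-1\}$. Add $m$ codebooks with entries
$$c_{i,k}=s\,\mathbf 1\{k=1\}+\theta_{i,k},$$
where the $\theta_{i,k}$ are independent and uniform on $[0,\eta)$. Call the resulting code $Q'$.

Fix $j\in\{0,\dots,m\}$ and $y\in[(j+2)s,(j+3)s)$. There are
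$$N_j=\binom mj(K-1)^{m-j}$$
strings $\xi\in[K]^m$ with exactly $j$ ones. For each of them, $\theta(\xi)=\sum_i\theta_{i,\xi_i}$ lies in $[0,s)$. Hence $Q'$ contains every point of $js+\theta(\xi)+\eta\mathbb Z$ in $[(j+1)s,(j+4)s)$. This includes the unique such point in $[y,y+\eta)$.

These $N_j$ points are uniform on $[y,y+\eta)$. They are pairwise independent, since each of two distinct strings uses a variable $\theta_{i,k}$ that the other does not. Chebyshev's inequality gives
$$\mathbb P\big(\operatorname{dist}(y,Q')>t\big)\le\frac{\eta}{N_jt}\qquad(t>0),$$
where the probability is zero for $t\ge\eta$. Integrating, we obtain $\mathbb E\operatorname{dist}(y,Q')^{1/2}\le2(\eta/N_j)^{1/2}$.

Stirling's bound for binomial coefficients and the inequality $\operatorname{kl}(u\|v)\le(u-v)^2/(v(1-v))$ give
$$N_j\ge\frac{K^m}{\sqrt{2m}}\,e^{-m\operatorname{kl}(j/m\,\|\,1/K)}\ge\frac{K^m}{\sqrt{2m}}\,e^{-2K(js-\sqrt m/K)^2}.$$
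Here $\eta\sqrt{2m}\,K^{-m}=4\sqrt2K^2/N$.

Let $Q_0=Q'-\sqrt m/K$ and $T=\sqrt m/(2K)$. For $|x|\le T$, the point $y=x+\sqrt m/K$ lies in one of the intervals above, and $|y-js|\le3$. Therefore
$$\mathbb E\operatorname{dist}(x,Q_0)^{1/2}\le Ae^{Ax^2}N^{-1/2}\qquad(|x|\le T).\tag{6}$$

**Step 2: raising the moment.** For an integer $z$, let
$$\Lambda_r(Q,z)=\int_z^{z+1}\operatorname{dist}(x,Q)^r\,dx .$$
Consider the bounds
$$\Lambda_r(Q,z)\le Ae^{Az^2}N^{-r}.\tag{7}$$

Suppose that a random code satisfies (7) in expectation on some range of $z$. Then one realization satisfies (7) on the whole range, with a larger $A$. Indeed, apply Markov's inequality with the factor $4(1+z^2)$ at each $z$, and use $\sum_{z\in\mathbb Z}1/(4(1+z^2))<1$.

By (6), we may thus fix $Q_0$ satisfying (7) for $r=1/2$ and $|z|\le T-1$.

Now let $Q$ be any fixed code, and add the codebook $\{0,t\}$, padded with repetitions. Take $t$ uniform on $[0,1]$. We have
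$$\operatorname{dist}(x,Q+\{0,t\})^{2r}\le\operatorname{dist}(x,Q)^r\operatorname{dist}(x-t,Q)^r,$$
and hence
$$\mathbb E\,\Lambda_{2r}(Q+\{0,t\},z)\le\Lambda_r(Q,z)\big(\Lambda_r(Q,z-1)+\Lambda_r(Q,z)\big).$$

So one more codebook doubles $r$ in (7) and shortens the range of $z$ by one. Apply this twice, fixing a good realization each time. We obtain a code $Q$ with $M$ codebooks that satisfies (7) for $r=2$ and $|z|\le T-3$.

**Step 3: the full line.** For $|x|\le T-5$, the integral in the statement is at most $Ae^{Ax^2}/N^2$ by (7). The case $z=0$ also shows that $Q$ has a point at bounded distance from the origin. Hence the integral is at most $A(1+x^2)$ for every $x$.

Finally, $|x|>T-5$ implies $x^2\ge M/(32K^2)$ for large $M$. In that range $e^{Ax^2}\ge N^2$ once $A$ is large enough. ∎

*Proof of Theorem 2, part 1.* Give $M'=\lfloor M/d\rfloor$ codebooks to each coordinate and set the remaining codebooks to zero. Then $n'=K^{M'}$ lies in $[n/K,n]$. Let $Q$ be the code of Proposition 1 with $M'$ codebooks.

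Fix $\sigma\ge1$ and put $\lambda=\sigma\sqrt A$. Use $\lambda(Q-u)$ in every coordinate, with $u$ uniform on $[0,1]$. Averaged over $u$, the squared error at $x\in\mathbb R^d$ is at most
$$dA\big(A\sigma^2+\|x\|^2\big)\,\frac{K^2}{n^2}\,\min\big(n^2,e^{\|x\|^2/\sigma^2}\big).$$

Considering $\|x\|\le\sigma$ and $\|x\|>\sigma$ separately, we have
$$\sigma^2\min\big(n^2,e^{\|x\|^2/\sigma^2}\big)\le e\sigma^2+\|x\|^2\min\big(n^2,e^{\|x\|^2/\sigma^2}\big).$$
Take the expectation over $X$, choose a value of $u$ that does at least as well as the average, and take the infimum over $\sigma$. ∎

### 4.2. Lower Bound

We need a standard volume estimate.

**Lemma 3.** *If an open ball $B\subset\mathbb R^d$ of radius $r$ contains at most $k$ points of $Q$, then*
$$\int_B\operatorname{dist}(x,Q)^2\,dx\ge c_d\,r^{d+2}(1+k)^{-2/d},$$
*where $c_d>0$ depends only on $d$.*

*Proof.* Let $t=(r/4)(1+k)^{-1/d}$. The $t$-neighborhood of $Q\cap B$ covers at most half of the concentric ball of radius $r/2$. Every other point of that smaller ball is at distance at least $t$ from $Q$. ∎

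*Proof of Theorem 2, part 2.* Let $Q$ be a $(K,M)$-additive code and put $L=1+n^2D(Q)$. Below, $c$ and $C$ denote positive constants depending only on $p$ and $K$. Since $n^2D(Q)\ge c$ by (1), it suffices to show that $\Gamma(n)\le CL^{1/\gamma}$.

**Step 1: the words concentrate.** Since $p$ is quasi-radial, it is bounded below by a positive constant on some ball about the origin of radius at most $1/2$. Let $k_0$ be the number of words in this ball, counted with multiplicity. Lemma 3 gives $1+k_0\ge cNL^{-d/2}$.

Let $S$ be the first coordinate of a uniform word. Some interval of length one contains $S$ with probability at least
$$\max(k_0,1)/N\ \ge\ \rho:=cL^{-d/2}.$$
Corollary 1 supplies a number $v$ and a set $Y$. Writing $\mu=|Y|+1$, we have
$$v\le CL^{d},\qquad\mu\le CL^{99dK^2}.\tag{8}$$

**Step 2: every scale contains a ball with few words.** Let $T\in\{1,2,4,\dots\}$. The interval $(T,2T)$ contains an open interval of length $T/\mu$ that avoids $Y$. Let $B_T$ be the open ball of radius $r=T/(4\mu)$, centered at the midpoint of this interval on the first coordinate axis.

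The balls $B_T$ are disjoint. Points of $B_T$ have norm at most $2T$, and their first coordinates are at distance at least $r$ from $Y$. Hence $B_T$ contains at most $2Ne^{-r^2/(2v)}$ words.

Put $p_T=\inf_{B_T}p$. Lemma 3 gives
$$n^2\int_{B_T}\operatorname{dist}(x,Q)^2p(x)\,dx\ge c\,p_T\Big(\frac T\mu\Big)^{d+2}\min\big(n^2,e^{r^2/(dv)}\big).\tag{9}$$

**Step 3: these balls control the tail.** Let $\Sigma_T=\{y:2\kappa T\le\|y\|<4\kappa T\}$. By Definition 3, $p\le\kappa p_T$ on $\Sigma_T$. Set $\sigma=16\kappa\mu\sqrt{dv}$, so that $\|y\|^2/\sigma^2\le r^2/(dv)$ on $\Sigma_T$. Then (9) implies
$$\int_{\Sigma_T}\|y\|^2\min\big(n^2,e^{\|y\|^2/\sigma^2}\big)p(y)\,dy\le C\mu^{d+2}\,n^2\int_{B_T}\operatorname{dist}(x,Q)^2p(x)\,dx .$$

Sum over $T$. The remaining region $\|y\|<2\kappa$ contributes at most $4e\kappa^2$. Using (8),
$$\Gamma(n)\le\sigma^2+4e\kappa^2+C\mu^{d+2}L\le CL^{100d(d+2)K^2}.\qquad∎$$

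## 5. Distortion with Large Codebooks

We now fix the number of codebooks and let their size grow. The obstruction of Section 4 disappears.

The proof adapts the usual proof of Zador's theorem. That proof approximates the density by a step function and treats the tails separately, following Pierce (1970). It rescales the local pattern from cell to cell, which an additive code cannot do. Instead, we give all local patterns a common period and store the patterns in a single codebook.

**Theorem 3.** *For every fixed $M$, we have $D(K,M)/D^*(K^M)\to1$ as $K\to\infty$. The density need not be quasi-radial.*

*Proof.* We use two facts.

- A cubic grid with $k^j$ points per axis is a sum of $j$ codebooks of size $k^d$.
- A union of $(K_j,M)$-additive codes is contained in a $(\sum_jK_j,M)$-additive code, obtained by concatenating corresponding codebooks.

Fix $\varepsilon\in(0,1/2)$. We spend $\varepsilon K$ entries of each codebook on the tails, and $K'=\lfloor(1-\varepsilon)K\rfloor$ entries on a cube $\Omega=[-R,R]^d$ with $R\ge1$.

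**Step 1: the tails.** Let $J=\lceil(2/\delta)\log_2n\rceil$. For $1\le j\le J$, put
$$k_j=\big\lfloor(\varepsilon K/(2j^2))^{1/d}\big\rfloor .$$
Since $J=O(\log K)$, all $k_j$ are positive for large $K$. Also $\sum_jk_j^d\le\varepsilon K$.

For each $j$, take the uniform grid in $2^j\Omega$ with $k_j^M$ points per axis. For $x\in2^j\Omega\setminus2^{j-1}\Omega$, its squared error is at most
$$C\|x\|^2j^{4M/d}n^{-2}\le C'\|x\|^{2+\delta}n^{-2}.$$
Outside $2^J\Omega$ we have $\|x\|^\delta\ge n^2$. There the squared error is at most $C\|x\|^2\le C\|x\|^{2+\delta}n^{-2}$.

These constants depend only on $\varepsilon,\delta,d,M$. We can therefore fix $R$ so that the complement of $\Omega$ contributes at most $\varepsilon n^{-2}$ to the distortion.

**Step 2: the cube.** Partition $\Omega$ into cubic cells $\Omega_j$ of side $\ell$, and let $\pi_j=\mathbb P(X\in\Omega_j)$. Ignore the cells with $\pi_j=0$. For each remaining cell, fix a pattern $P_j$ of $m_j$ points, and let
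$$e_j=\int_{[0,1]^d}\operatorname{dist}(u,P_j)^2\,du .$$
Put
$$k=\lfloor K'^{1/d}\rfloor,\qquad k'=\Big\lfloor\big(K'/\textstyle\sum_jm_j\big)^{1/d}\Big\rfloor,\qquad t=\frac{\ell}{k'k^{M-1}} .$$
Divide every cell into $k'^d$ blocks, and every block into $k^{(M-1)d}$ tiles of side $t$.

For every block of $\Omega_j$ with lowest corner $z$, place the points $z+tP_j$ in the first codebook. This takes at most $K'$ entries. Let the other $M-1$ codebooks generate the grid $t\{0,\dots,k^{M-1}-1\}^d$. The sum then contains a translate of $tP_j$ at every tile of $\Omega_j$.

On $\Omega_j$, the squared error is at most $t^2$ times a rescaled copy of a fixed bounded periodic function with mean $e_j$. The period $t$ tends to zero, so these copies converge weakly-$*$ in $L^\infty$ to $e_j$. Hence $\Omega$ contributes at most
$$(1+o(1))\,t^2\sum_j\pi_je_j=(1+o(1))\,K'^{-2M/d}\,\Theta,\qquad\Theta=\ell^2\Big(\sum_jm_j\Big)^{2/d}\sum_j\pi_je_j .$$

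**Step 3: the choice of patterns.** Let $\vartheta=d/(d+2)$. Take $m_j=\lceil w\pi_j^\vartheta\rceil$, and let $P_j$ be optimal for the uniform distribution on $[0,1]^d$. As $w\to\infty$, we have $e_j\sim q_dm_j^{-2/d}$. Therefore
$$\Theta\to q_d\,\ell^2\Big(\sum_j\pi_j^\vartheta\Big)^{1/\vartheta}=q_d\Big(\int_\Omega p_\ell^\vartheta\Big)^{1/\vartheta},$$
where $p_\ell$ is the average of $p$ over each cell.

As $\ell\to0$, the function $p_\ell$ converges to $p$ in $L^1(\Omega)$. The inequality $|p_\ell^\vartheta-p^\vartheta|\le|p_\ell-p|^\vartheta$ and Hölder's inequality give $\int_\Omega p_\ell^\vartheta\to\int_\Omega p^\vartheta$. We may thus fix $\ell$, and then $w$, so that $\Theta\le Z+\varepsilon$.

Combining the two parts of the code,
$$\limsup_{K\to\infty}n^2D(K,M)\le(1-\varepsilon)^{-2M/d}(Z+\varepsilon)+\varepsilon .$$
Let $\varepsilon\to0$, and use $D(K,M)\ge D^*(N)$ together with (1). ∎

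## 6. Results for Standard Sources

We return to fixed $K$ and $M\to\infty$. Recall that $X$ is sub-Gaussian if $\mathbb Ee^{\|X\|^2/\sigma^2}<\infty$ for some $\sigma$.

**Corollary 2.** *Fix $K\ge2$ and $d\ge1$.*

1. *If $X$ is sub-Gaussian, then $\Delta(K,M)=O(1)$. If $p$ is quasi-radial and $X$ is not sub-Gaussian, then $\Delta(K,M)\to\infty$.*
2. *If $p(x)\propto\exp(-\sum_j|x_j|^\alpha)$ with $0<\alpha<2$, then $\Delta(K,M)=\Theta(\log b)$.*
3. *If $p(x)\propto(1+\|x\|^2/\nu)^{-(\nu+d)/2}$ with $\nu>2$, then $\Delta(K,M)=\Theta(b)$.*

*Proof.* The densities in parts 2 and 3 are quasi-radial. By Theorem 2, it remains to estimate $\Gamma$.

For part 1, if $X$ is sub-Gaussian, a fixed large $\sigma$ bounds $\Gamma(n)$ for all $n$. Conversely, suppose that $\Gamma(n)<G$ for all $n$. Then
$$\mathbb E\big[\|X\|^2\min(n^2,e^{\|X\|^2/G})\big]<G$$
for all $n$, and monotone convergence shows that $X$ is sub-Gaussian. Since $\Gamma$ is nondecreasing, it otherwise tends to infinity.

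For the other parts, write $\psi(r)=\mathbb E[\|X\|^2;\|X\|>r]$. Definition 2 gives
$$\Gamma(n)\ge\inf_{\sigma\ge1}\big\{\sigma^2+n^2\psi\big(\sigma\sqrt{2\ln n}\big)\big\}.\tag{10}$$

In part 2, $-\ln\psi(r)=\Theta(r^\alpha)$ for large $r$. If $\sigma\sqrt{2\ln n}\le(c\ln n)^{1/\alpha}$ with $c$ small, the second term in (10) is at least $n$. Hence $\Gamma(n)\ge c'(\ln n)^{2/\alpha-1}$.

For the matching upper bound, take $r=(C\ln n)^{1/\alpha}$ and $\sigma^2=Cr^{2-\alpha}$ with $C$ large. Then $n^2\psi(r)\le1$, and $\|x\|^2/\sigma^2\le\frac12\sum_j|x_j|^\alpha$ whenever $\|x\|\le r$. Thus $\Gamma(n)=\Theta(b^{2/\alpha-1})$.

In part 3, $\psi(r)=\Theta(r^{2-\nu})$ for $r\ge1$, so (10) gives $\Gamma(n)\ge n^{4/\nu-o(1)}$. Taking $\sigma=n^{2/\nu}$ gives
$$\Gamma(n)\le\sigma^2+e\,\mathbb E\|X\|^2+n^2\psi(\sigma)=O(n^{4/\nu}).\qquad∎$$

Table 1 collects the resulting bounds.

**Table 1. Excess rate $\Delta$ at $b$ bits per coordinate.**

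| Source | Fixed $K$, lower bound | Fixed $K$, upper bound | Fixed $M$ |
|---|---|---|---|
| Gaussian | $0$ | $O(1)$ | $o(1)$ |
| Laplace | $\Omega(\log b)$ | $\frac12\log_2b+O(1)$ | $o(1)$ |
| Generalized Gaussian, $\alpha<2$ | $\Omega(\log b)$ | $(\frac1\alpha-\frac12)\log_2b+O(1)$ | $o(1)$ |
| Student, $\nu>2$ | $\Omega(b)$ | $\frac2\nu b+O(1)$ | $o(1)$ |

For comparison, the best uniform scalar quantizer has excess rate $\frac12\log_2b+O(1)$ for a Gaussian and $\log_2b+O(1)$ for a Laplace source (Hui and Neuhoff 2001). Choosing the coefficients of a binary code freely therefore saves an unbounded number of bits in both cases. Only for the Gaussian does it close the gap to within a constant.

## 7. Conclusion

We have characterized the high-resolution price of additive quantization. With a fixed number of growing codebooks, the price vanishes. With codebooks of fixed size and a quasi-radial source, it is governed by the tail index and is bounded exactly for sub-Gaussian sources. For heavy-tailed weights, adding small codebooks and enlarging a few codebooks therefore have different limiting performance at the same bit budget.

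Some constants remain undetermined. The two bounds on the excess rate in Theorem 2 differ by a large factor, so the lower bound describes growth rates and is not informative at a few bits per weight. We also leave open whether the bounded excess for a Gaussian tends to zero when $K$ is fixed, and whether the exponent 22 in Theorem 1 can be lowered to the conjectured value 2.
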